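\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NC}{\mathcal{N}}

\begin{document}

\title{The complexity of adaptive discretization with an inexact lower-level solver in nonconvex semi-infinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cutting surface methods for nonconvex semi-infinite programs are usually analyzed assuming that the most violated constraint is found exactly, or with a vanishing error. The paper considers a lower-level solver with a fixed error $e$, such as a local or heuristic one, and nonsmooth $\mu$-weakly convex data. An exact penalty algorithm is devised that computes a point with stationarity residual $\varepsilon$ at which the solver finds no violation above a prescribed tolerance. Up to a polynomial factor it makes $\exp(O(\mu e/\varepsilon^2))$ calls to the solver, whatever the dimensions of the variables and of the index set. A matching lower bound $\exp(\Omega(\mu e/\varepsilon^2))$ is proved for all deterministic methods, even if they solve the discretized problems globally. Hence, the best residual attainable with $N$ calls is of order $\sqrt{\mu e/\log N}$. If the output is only required to be an approximate KKT point of the original problem, with feasibility and complementarity errors of order $e$, then $\exp((\mu e/\varepsilon^2)^{1/3-o(1)})$ calls are still necessary.
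\end{abstract}

\section{Introduction}

Constraints that have to hold for all the values of a parameter are the basic modeling tool of robust design, approximation and control (see, e.g. \cite{HK,DMS} and the references therein). They lead to the semi-infinite problem
\begin{align*}
\min\quad & f(x)\\
\textnormal{s.t.}\quad & g(x,y)\le 0\qquad\forall y\in Y, \tag{SIP}\label{sip}\\
& x\in X,
\end{align*}
with $X\subseteq\R^n$ closed and convex and $Y\subseteq\R^m$ compact. In this work, $f$ and $g(\cdot,y)$ are weakly convex and possibly nonsmooth, while $g(x,\cdot)$ is merely continuous.

Cutting surface methods \cite{BF} alternate between a problem with finitely many constraints and the lower-level problem of maximizing $g(x,\cdot)$ over $Y$. They stop when the latter produces no violated constraint. Both problems are solved globally in the classical theory. Seidel and K\"ufer \cite{SK}, for smooth data, and Bigi and Tomassini \cite{BT}, for nonsmooth data through exact penalization and proximal regularization, have shown that stationary points of the discretized problems are enough to reach stationarity for \eqref{sip}. The lower-level problem, however, is still solved exactly in \cite{BT}. This is rarely possible when $Y$ is high dimensional and $g(x,\cdot)$ is not concave. A local search, a heuristic or a truncated global method is used instead, and its error $e$ cannot be driven to zero.

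Inexact lower-level solutions are well understood for convex problems (see, e.g. \cite{Kiwiel,SP,OC}), and their effect on the bounds of global methods is examined in \cite{HPT}. For nonconvex problems with a concave lower level, polynomial complexity is achieved by tying the error to the target accuracy \cite{MY}. When the error is fixed, bundle methods reach stationarity up to a quantity that depends on it \cite{HSS}, and gradient descent with an inexact maximization oracle reaches the accuracy $O(\sqrt{\mu e})$, where $\mu$ bounds the curvature \cite{JNJ}. In minimax optimization, exponentially many gradients are needed to find a single pair $(x,y)$ that is stationary for both players \cite{DSZ,BCCH}, and tractability has been obtained by modifying the notion of equilibrium \cite{MV}. These lower bounds do not cover discretization methods, whose stationarity conditions may combine many indices. Thus, it has remained unclear whether a discretization method can get below the residual $\sqrt{\mu e}$ at a cost that does not depend on the dimension, and what this cost is.

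In this work both questions are answered. The difficulty is that constraints discovered late may cancel the progress made earlier, so that the proximal scheme has no merit function. For this reason, the single proximal step is replaced by a whole trajectory of $T$ steps with geometrically decreasing weights. The resulting subproblem is strongly convex for every $T$, and each new constraint revises all the steps at once. This is a discrete version of the weighted energy-dissipation functional from the theory of gradient flows, where its convexifying effect and its energy estimates are known \cite{MS,RSSS}. Its combination with the penalized approximations of \cite{BT} yields an algorithm that meets the usual stopping criterion with any residual $\varepsilon>0$. For a fixed penalty parameter and up to a polynomial factor, it calls the solver
\[
\exp\big(O(\mu e/\varepsilon^2)\big)
\]
times, independently of $n$ and $m$ (Theorem~\ref{upper}).

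This exponential cost is then shown to be optimal, up to the constant in the exponent, even among methods with unlimited computational power at the upper level (Theorem~\ref{lower1}). In particular, polynomial complexity is possible if and only if $e=O(\varepsilon^2\log(1/\varepsilon))$. Moreover, the phenomenon is not caused by the stopping criterion. Just producing an approximate KKT point of \eqref{sip}, with no certificate and with feasibility and complementarity errors of order $e$, takes $\exp((\mu e/\varepsilon^2)^a)$ calls for every $a<1/3$ (Theorem~\ref{lower2}). The optimal exponent for this weaker task is not determined here.

The remainder is organized as follows. Section~2 gathers the auxiliary tools. Section~3 introduces inexact solvers and approximate stationarity. Section~4 presents the algorithm and its complexity. Section~5 proves the two lower bounds.

\section{Mathematical toolbox}

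A function $h$ is $\mu$-weakly convex on a convex set if $h+\frac{\mu}{2}\|\cdot\|^2$ is convex there. The property is preserved by pointwise maxima, and it holds whenever $\|\nabla^2h\|\le\mu$. The Clarke generalized gradient is denoted by $\partial h$, the normal cone of $X$ by $\NC_X$, and $\max\{0,v\}$ by $v^+$. Three facts on locally Lipschitz functions are needed \cite[Sections 2.3 and 2.4]{Clarke}. Any minimizer $x$ of $h$ over $X$ satisfies $0\in\partial h(x)+\NC_X(x)$. The generalized gradient of a sum is contained in the sum of the generalized gradients. The generalized gradient of a finite maximum is contained in the convex hull of those of the active functions.

The convexity of the subproblems comes from the following elementary inequality.

\begin{lemma}\label{hardy}
If $u_0=0$ and $u_1,\dots,u_T\in\R^n$, then
\[
\sum_{j=1}^T4^{-j}\|u_j\|^2\le 4\sum_{j=1}^T4^{-j}\|u_j-u_{j-1}\|^2 .
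\]
\end{lemma}

\begin{proof}
The square root of the left-hand side is a norm of $(u_1,\dots,u_T)$. The norm of $(u_0,\dots,u_{T-1})$ is at most half of it, and the triangle inequality gives the claim.
\end{proof}

The lower bounds need many almost orthogonal directions in the set
\[
B:=\{v\in\R^k : v\ge0,\ \|v\|\le1\}.
\]

\begin{lemma}\label{fresh}
Given $\tau\in(0,1]$ and $N\ge2$, there is $k=O(\tau^{-4}\ln N)$ such that, for any set of at most $N$ points $q\in B$, some unit vector $b\in B$ satisfies $b^\top q\le\tau$ for all of them.
\end{lemma}

\begin{proof}
Let $k=pM$ with $M=\lceil4/\tau^2\rceil$ and $p=\lfloor2\tau^{-2}\ln N\rfloor+1$, and split the coordinates into $p$ groups of size $M$. Pick one coordinate in each group, uniformly and independently, and let $b$ be equal to $p^{-1/2}$ on these coordinates and to $0$ elsewhere. The mean of $b^\top q$ is $\|q\|_1/(M\sqrt p)\le M^{-1/2}\le\tau/2$. Moreover, $b^\top q$ is a sum of independent variables that range in intervals whose squared lengths add up to at most $1/p$. Hoeffding's inequality \cite[Theorem 2]{Hoeffding} bounds the probability of $b^\top q>\tau$ by $\exp(-p\tau^2/2)<1/N$.
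\end{proof}

\section{Stationary points}

The following properties are assumed from now on, for some open convex set $\Omega\supseteq X$ and some positive constants $\mu,G,H$:
\begin{itemize}
\item[\textbf{(A1)}] $X$ is nonempty, closed and convex, $Y$ is nonempty and compact, and $g$ is continuous.
\item[\textbf{(A2)}] $f$ is $\mu$-weakly convex and $G$-Lipschitz on $\Omega$.
\item[\textbf{(A3)}] $g(\cdot,y)$ is $\mu$-weakly convex and $H$-Lipschitz on $\Omega$ for every $y\in Y$.
\end{itemize}

\subsection{Inexact solvers and approximate stationarity}

Following \cite{BT}, any nonempty closed $U\subseteq Y$ is associated with the value function $\varphi_U(x):=\max_{y\in U}g(x,y)$ and the problem
\begin{equation}\tag{VP$_U$}\label{vpu}
\min\{f(x) : \varphi_U(x)\le0,\ x\in X\}.
\end{equation}
The choice $U=Y$ gives back \eqref{sip}, and $\varphi$ stands for $\varphi_Y$.

\begin{definition}
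A solver with error $e\ge0$ is any procedure that, when called at $x\in X$, returns an index $y\in Y$ such that $g(x,y)\ge\varphi(x)-e$. The answer may depend on the previous calls.
\end{definition}

The error is not required to be small. In particular, every heuristic is a solver, with $e$ given by any bound on the oscillation of the functions $g(x,\cdot)$.

\begin{definition}\label{stat}
A point $x\in X$ is $(\varepsilon,\delta)$-stationary for \eqref{vpu} if $\varphi_U(x)\le\delta$ and there exist finitely many indices $y_i\in U$ and multipliers $\lambda_i\ge0$ such that $g(x,y_i)\ge-\delta$ and
\[
\dist\Big(0,\ \partial f(x)+\sum_i\lambda_i\partial_xg(x,y_i)+\NC_X(x)\Big)\le\varepsilon .
\]
It is an \emph{accepted} $(\varepsilon,\delta)$-stationary point if this holds for some $U$ that contains an index returned by the solver at $x$.
\end{definition}

Acceptance is the standard stopping criterion of cutting surface methods: the point is stationary for a discretization, and the solver does not find a constraint that is violated by more than $\delta$. An accepted point satisfies $\varphi(x)\le e+\delta$, hence it is $(\varepsilon,e+\delta)$-stationary for \eqref{sip}. A feasibility error of order $e$ cannot be avoided, as the solver may never reveal a smaller violation.

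\subsection{Stationarity under penalization}

Given $\rho>0$, consider the penalty functions
\[
P_U:=f+\rho\varphi_U^+,\qquad P:=P_Y .
\]
They are $L$-weakly convex and $\Lambda$-Lipschitz with $L:=(1+\rho)\mu$ and $\Lambda:=G+\rho H$. Since the solver need not return the most violated constraints, the extended constraint qualification of \cite{BT} is used in a uniform version that involves all the violated ones.
\begin{itemize}
\item[\textbf{(A4)}] There exists $\kappa>0$ such that every $x\in X$ with $\varphi(x)>0$ satisfies
\[
\dist\big(0,\ \co\{\xi\in\partial_xg(x,y) : y\in Y,\ g(x,y)>0\}+\NC_X(x)\big)\ge\kappa .
\]
\end{itemize}

\begin{proposition}\label{exact}
Assume (A4) and $\rho\kappa>G+\varepsilon$. Let $U\subseteq Y$ be nonempty and finite, let $y$ be returned by the solver at $x\in X$, and suppose
\begin{equation}\label{pen}
\dist\big(0,\partial P_U(x)+\NC_X(x)\big)\le\varepsilon,\qquad g(x,y)\le\varphi_U^+(x)+\delta .
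\end{equation}
Then, $x$ is $(\varepsilon,0)$-stationary for \eqref{vpu} and it is an accepted $(\varepsilon,\delta)$-stationary point.
\end{proposition}

\begin{proof}
If $\varphi_U(x)>0$, then $\partial\varphi_U^+(x)$ is contained in the convex hull in (A4), and the distance in \eqref{pen} is at least $\rho\kappa-G>\varepsilon$. Hence $\varphi_U(x)\le0$. Every element of $\partial P_U(x)$ then belongs to $\partial f(x)+\sum_i\lambda_i\partial_xg(x,y_i)$ for some $\lambda_i\ge0$ and some $y_i\in U$ with $g(x,y_i)=0$. This gives the first claim. The second follows by considering $U\cup\{y\}$, since $g(x,y)\le\delta$.
\end{proof}

\section{Algorithm}

The ordinary proximal scheme does not get below the residual $\sqrt{\mu e}$, as the next example shows.

\medskip
\noindent\textbf{Example 1:} Minimize $\eta$ over $(x,\eta)\in\R^2$ subject to
\[
\frac e2\tanh\Big(\sqrt{\mu/e}\,(y-x)\Big)-\eta\le0\qquad\forall y\in[0,+\infty],
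\]
where the index set is identified with a compact interval. Any answer of the solver has error at most $e$, and larger indices give stronger constraints. Let $v=\sqrt{\mu e}/2$, and apply Algorithm~2 of \cite{BT} from the point $(0,0)$ and the index $0$, with small tolerances, $\rho\ge1$ and a proximal parameter $\gamma<1/(\rho\mu)$. Suppose that the solver returns $(k+1)\gamma v$ throughout iteration $k$. Once this index is added, the proximal subproblem centered at $(k\gamma v,0)$ is solved by $((k+1)\gamma v,0)$ with multiplier $1$. Thus, the iterates drift forever, and their residual for the current discretization is always $v/\sqrt{1+v^2}$.
\medskip

In the example each new constraint cancels the decrease achieved by one step. The remedy is to commit to a move only when its decrease is too large to be cancelled.

\subsection{The trajectory problem}

Given a center $c\in X$ and a horizon $T\ge1$, consider
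\begin{equation}\tag{TP$_U$}\label{tp}
\min_{z_1,\dots,z_T\in X}\ J_U(z):=\sum_{j=1}^T4^{-j}\Big(P_U(z_j)+4L\|z_j-z_{j-1}\|^2\Big),\qquad z_0:=c .
\end{equation}
For $T=1$ this is a proximal step. With the convention $z_{T+1}:=z_T$, let
\[
r_j(z):=8L(z_j-z_{j-1})-2L(z_{j+1}-z_j),\qquad j=1,\dots,T .
\]

\begin{proposition}\label{traj}
Problem \eqref{tp} is strongly convex, and its minimizer $z$ satisfies
\begin{align}
&J_U(u)\ge J_U(z)+\frac L2\sum_{j=1}^T4^{-j}\|u_j-z_j\|^2\qquad\forall u\in X^T,\label{growth}\\
&-r_j(z)\in\partial P_U(z_j)+\NC_X(z_j),\qquad j=1,\dots,T,\label{opt}\\
&\sum_{j=1}^T\|r_j(z)\|^2\le34L\big(P_U(c)-P_U(z_T)\big).\label{energy}
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{hardy}, the quadratic function $\sum_j4^{-j}(4L\|z_j-z_{j-1}\|^2-L\|z_j\|^2)$ is convex. Adding the convex function $\sum_j4^{-j}(P_U(z_j)+\frac L2\|z_j\|^2)$ shows that $J_U(z)-\frac L2\sum_j4^{-j}\|z_j\|^2$ is convex. Hence, a unique minimizer exists and \eqref{growth} holds. The inclusion \eqref{opt} is the optimality condition with respect to $z_j$.

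To prove \eqref{energy}, set $D_j=z_j-z_{j-1}$, $W_j=\sum_{i=j}^T4^{-i}$ and
\[
a_j=\frac1{W_j}\sum_{i=j}^T4^{-i}\big(P_U(z_i)+4L\|D_i\|^2\big)\quad(j\le T),\qquad a_{T+1}=P_U(z_T).
\]
Comparing $z$ with the trajectory in which $z_j,\dots,z_T$ are all replaced by $z_{j-1}$ yields $a_j\le P_U(z_{j-1})$, which holds also for $j=T+1$. Therefore,
\[
W_ja_j=4^{-j}\big(P_U(z_j)+4L\|D_j\|^2\big)+W_{j+1}a_{j+1}\ge W_ja_{j+1}+4^{-j}\,4L\|D_j\|^2 .
\]
Since $W_j\le\frac43\,4^{-j}$, we get $a_j\ge a_{j+1}+3L\|D_j\|^2$. Summing over $j$ gives
\[
3L\sum_{j=1}^T\|D_j\|^2\le P_U(c)-P_U(z_T).
\]
Finally, the triangle inequality gives $\sum_j\|r_j(z)\|^2\le100L^2\sum_j\|D_j\|^2$.
\end{proof}

\subsection{Penalty with trajectory regularization}

The inner loop of the algorithm applies cutting surfaces to \eqref{tp} until the solver accepts every point of the trajectory. Then, either one of these points has a small residual, or the last one becomes the new center and all the indices but one are discarded. Given $\varepsilon,\delta>0$, the horizon is chosen through
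\[
E:=\rho(e+\delta),\qquad T:=\lceil68LE/\varepsilon^2\rceil .
\]

\begin{algorithm}[h]
\caption{Penalty with trajectory regularization}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $c_0\in X$ and $\rho,\varepsilon,\delta>0$
\State Call the solver at $c_0$ to get $y$, and set $U:=\{y\}$
\For{$k=0,1,\dots$}
\Loop
\State Compute the minimizer $z$ of \eqref{tp} with center $c_k$
\State Call the solver at $z_j$ to get $y_j$, for $j=1,\dots,T$
\State \textbf{if} $g(z_j,y_j)\le\varphi_U^+(z_j)+\delta$ for every $j$ \textbf{then break}
\State $U:=U\cup\{y_1,\dots,y_T\}$
\EndLoop
\State \textbf{if} $\|r_j(z)\|\le\varepsilon$ for some $j$ \textbf{then return} $z_j$
\State $c_{k+1}:=z_T$ and $U:=\{y_T\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The next result bounds the length of the inner loop.

\begin{lemma}\label{inner}
In each outer iteration, line 5 is executed at most
\[
I:=1+4^T\,\frac{E+\Lambda^2/L}{\omega}
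\]
times, where $\omega:=\min\{\rho\delta/2,\ L\delta^2/(32H^2)\}$.
\end{lemma}

\begin{proof}
Let $c$ be the center, $W=\sum_{j=1}^T4^{-j}<1$, and let $v(U)$ be the optimal value of \eqref{tp}. The constant trajectory gives $v(U)\le WP(c)$. Since $U$ contains an index returned at $c$, we have $P_U(c)\ge P(c)-E$. Lemma~\ref{hardy} then gives
\[
J_U(z)\ge\sum_{j=1}^T4^{-j}\big(P_U(c)-\Lambda\|z_j-c\|+L\|z_j-c\|^2\big)\ge W\Big(P(c)-E-\frac{\Lambda^2}{4L}\Big).
\]
Thus, $v(U)$ stays in an interval of length at most $E+\Lambda^2/L$.

Suppose that the test at line 7 fails for some $j$. Let $U'$ be the enlarged set, and take any $u\in X^T$. If $\|u_j-z_j\|\le\delta/(4H)$, then $g(u_j,y_j)\ge\varphi_U^+(u_j)+\delta/2$, so that
\[
J_{U'}(u)\ge J_U(u)+4^{-j}\rho\delta/2\ge v(U)+4^{-j}\rho\delta/2 .
\]
Otherwise, \eqref{growth} gives $J_{U'}(u)\ge J_U(u)\ge v(U)+4^{-j}L\delta^2/(32H^2)$. Hence, each failure increases $v(U)$ by at least $4^{-T}\omega$.
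\end{proof}

\begin{theorem}\label{upper}
Suppose $P(c_0)-\inf_XP\le\Delta<\infty$. For every solver with error $e$, Algorithm~\ref{alg} stops after at most
\[
1+\Big(T+\frac{68L\Delta}{\varepsilon^2}\Big)\Big(1+4^T\,\frac{E+\Lambda^2/L}{\omega}\Big)
\]
calls, at a point that satisfies \eqref{pen}. If (A4) holds and $\rho\kappa>G+\varepsilon$, this is an accepted $(\varepsilon,\delta)$-stationary point, and it is $(\varepsilon,e+\delta)$-stationary for \eqref{sip}.
\end{theorem}

\begin{proof}
Consider an outer iteration $k$ at which the algorithm does not stop, and let $U$ be the index set at the end of its inner loop. The test at line 7 gives
\[
\varphi(z_T)\le g(z_T,y_T)+e\le\varphi_U^+(z_T)+\delta+e,
\]
hence $P(c_{k+1})\le P_U(z_T)+E$. Since $\|r_j(z)\|>\varepsilon$ for every $j$, inequality \eqref{energy} and the choice of $T$ yield
\[
P(c_{k+1})\le P_U(c_k)-\frac{T\varepsilon^2}{34L}+E\le P(c_k)-\frac{T\varepsilon^2}{68L}.
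\]
Therefore, there are at most $1+68L\Delta/(T\varepsilon^2)$ outer iterations. Each of them makes at most $TI$ calls by Lemma~\ref{inner}. The output satisfies \eqref{pen} thanks to \eqref{opt} and lines 7 and 10, and the last claim follows from Proposition~\ref{exact}.
\end{proof}

\noindent\textbf{Remark 1:} The bound involves neither $n$ and $m$ nor the sizes of $X$ and $Y$. Its only non-polynomial factor is $4^T$, which depends on the nonconvexity and on the error only through the product $\mu(e+\delta)$. For convex data one may choose $\mu=\varepsilon^2/(e+\delta)$, so that for a fixed $\rho$ the bound is polynomial for every $e$.

\section{Lower bounds}

The lower bounds hold already for the minimax problems
\begin{equation}\tag{MM}\label{mm}
\min\{\eta : \psi_y(x)-\eta\le0\ \ \forall y\in Y,\ \ (x,\eta)\in X_0\times\R\}
\end{equation}
with $X_0$ convex and compact and each $\psi_y$ smooth. Here $G=1$ and (A4) holds with $\kappa=1$, so that Theorem~\ref{upper} applies with $\rho=2$. Throughout the section, $e>0$, $0<\varepsilon\le1/2$ and
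\[
Q:=\mu e/\varepsilon^2 .
\]

A \emph{method} is a deterministic procedure that knows $X_0$ and the constants of the problem, and learns the constraints only through the solver. Each call reveals an index $y$ together with the entire function $\psi_y$. All other computations, including global optimization of the discretized problems, are free.

The proofs use a resisting solver in the sense of \cite{NY}. Given an integer $d$, the index set is $Y=\{1,\dots,2^d-1\}$. The $t$-th call returns the index $t$, whose constraint is defined only at that moment. If the method stops early, arbitrary calls are appended to complete the definition of the problem.

The constraints are first built as functions $h_t$ of $x=(x_1,\dots,x_d)\in B^d$. They satisfy $\|\nabla^2h_t\|\le\mu_0$ on a convex neighborhood of $B^d$, and the solver has some error $e_0$. They are then rescaled by
\begin{equation}\label{scale}
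\psi_t(x)=A\,h_t(x/R),\qquad X_0=RB^d,\qquad A=e/e_0,\qquad R=\sqrt{A\mu_0/\mu},
\end{equation}
which gives $\mu$-weakly convex constraints and the error $e$. The next lemma translates stationarity back to the original scale.

\begin{lemma}\label{back}
Let $(Rx,A\eta)$ be $(\varepsilon,\delta)$-stationary for \eqref{vpu}, with the data given by \eqref{mm} and \eqref{scale}. Then, $h_t(x)\le\eta+\delta/A$ for every $t\in U$. Moreover, there exist a convex combination $\bar\xi$ of the gradients $\nabla h_t(x)$ with $t\in U$ and $h_t(x)\ge\eta-\delta/A$, and a vector $\bar v\in\NC_{B^d}(x)$, such that
\[
\|\bar\xi+\bar v\|\le2\sqrt{\mu_0e_0/Q}.
\]
\end{lemma}

\begin{proof}
The inequalities on the values are those of Definition~\ref{stat} divided by $A$. The last component of the residual is $1-\sum_i\lambda_i$, hence $\sum_i\lambda_i\ge1/2$. Dividing the other components by $(A/R)\sum_i\lambda_i$ gives the bound $2\varepsilon R/A=2\sqrt{\mu_0e_0/Q}$.
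\end{proof}

\subsection{Accepted stationary points}

In the first construction, each constraint is a chain in the spirit of \cite{CDHS}: once the block $x_j$ is aligned with a certain vector, the block $x_{j+1}$ is pulled towards the next one. The solver updates these vectors like the digits of a binary counter. The constraints increase at every call, but all the $2^d-1$ of them fit in a range of size $2d$.

\begin{theorem}\label{lower1}
There is an absolute constant $c>0$ with the following property. Let $\delta\le\varepsilon^2/\mu$ and $d=\lfloor cQ\rfloor\ge1$. For every method, there exist a problem \eqref{mm} and a solver with error $e$ for which fewer than $2^d$ calls do not produce an accepted $(\varepsilon,\delta)$-stationary point. The problem has $O(Q^2)$ variables and satisfies (A1)--(A4) with $H=O(1+\sqrt{\mu e})$, and its functions $\psi_y$ take values in $[-e,0]$ on $X_0$.
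\end{theorem}

\begin{proof}
Repeated use of Lemma~\ref{fresh} gives, with $k=O(d)$, a set of $(d+1)2^d$ unit vectors of $B$, called keys, whose pairwise inner products are at most $1/10$. The sum of two keys has norm at most $\sqrt{2.2}$. Hence, if $\|v\|<1.05$, at most one key $u$ satisfies $u^\top v\ge0.8$. Fix a smooth nondecreasing function $s$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,+\infty)$. Write $s_j(u):=s(u^\top x_j)$ for $j\ge1$, and $s_0(u):=1$.

For $0\le j\le d$, let $t_j$ be obtained from $t$ by keeping the $j$ leading ones among its $d$ binary positions and setting the other digits to zero, that is, $t_j=2^{d-j}\lfloor t/2^{d-j}\rfloor$. Let $\chi_j^t=1$ if $t_{j+1}=t_j$, and $\chi_j^t=0$ otherwise.

The solver maintains a set $F$ of unused keys, which initially contains all the keys except one, called $u_0$. At the $t$-th call, made at a point $q$, it deletes from $F$ the at most $d$ keys $u$ such that $u^\top q_j\ge0.8$ for some $j$. Then, it removes one more key from $F$, calls it $u_t$, and returns
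\[
h_t(x)=-\sum_{j=0}^{d-1}s_j(u_{t_j})\big(\chi_j^t+u_{t_{j+1}}^\top x_{j+1}\big)-\sum_{j=1}^{d-1}\sum_{u\in F}s_j(u)\big(1+u^\top x_{j+1}\big).
\]
Near any point whose blocks have norm less than $1.05$, at most one term is nonzero for each $j$, and it depends only on $x_j$ and $x_{j+1}$. Therefore, $\|\nabla^2h_t\|\le\mu_0$ for an absolute constant $\mu_0\ge1$, and $\|\nabla h_t\|=O(\sqrt d)$. Moreover, $-2d\le h_t\le0$ on $B^d$, so that the solver has error $e_0=2d$. The stated properties of the problem follow from \eqref{scale}. Set $c:=1/(160^2\mu_0)$.

First, we prove that $h_t\le h_{t+1}$ on $B^d$. Fix $j\ge1$ and a key $u$, and follow the coefficient of $-s_j(u)$ as $t$ grows. It equals $1+u^\top x_{j+1}\ge1$ as long as $u\in F$. If $u$ becomes $u_a$ for a multiple $a$ of $2^{d-j}$, the coefficient keeps this value for $a\le t<a'$, where $a'=a+2^{d-j-1}$. It then equals $u_{a'}^\top x_{j+1}\in[0,1]$ for $a'\le t<a+2^{d-j}$, and it vanishes afterwards. In all the other cases it vanishes as soon as $u$ leaves $F$. The term with $j=0$ behaves as in the case $a=0$. Thus, no coefficient ever increases.

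Now, suppose that $(Rx,A\eta)$ is an accepted $(\varepsilon,\delta)$-stationary point, with index set $U$, and let $t=\max U$. A call at $x$ was made no later than the $t$-th one. Hence, $u_t$ and all the keys in the second sum of $h_t$ satisfy $u^\top x_j<0.8$ for every $j$. In particular, this sum vanishes near $x$, and $s_d(u_{t_d})=0$. Let $j\ge0$ be the smallest index with $s_{j+1}(u_{t_{j+1}})<1$, and let $u=u_{t_{j+1}}$. Since $s_j(u_{t_j})=1$ and $s'\ge0$, the gradient of $h_t$ with respect to $x_{j+1}$ equals $-\alpha u$ for some $\alpha\ge1$. Let $w$ have the block $u-x_{j+1}$ in position $j+1$ and zeros elsewhere. Then, $x+w\in B^d$, $\|w\|\le2$ and
\[
\nabla h_t(x)^\top w=-\alpha(1-u^\top x_{j+1})\le-1/10 .
\]

Take any $i\in U$ with $h_i(x)\ge\eta-\delta/A$. The function $D=h_t-h_i$ is nonnegative on $B^d$, and $D(x)\le2\delta/A\le4d/Q\le4c$. With $r=\sqrt{c/\mu_0}\le1$, we obtain
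\[
0\le D(x+rw)\le4c+r\nabla D(x)^\top w+4\mu_0r^2 ,
\]
so that $\nabla D(x)^\top w\ge-8\sqrt{c\mu_0}=-1/20$. Hence, $\nabla h_i(x)^\top w\le-1/20$ for all these indices. The vectors of Lemma~\ref{back} then satisfy $(\bar\xi+\bar v)^\top w\le-1/20$, which gives $\|\bar\xi+\bar v\|\ge1/40$. This contradicts $\|\bar\xi+\bar v\|\le2\sqrt{2c\mu_0}<1/40$.
\end{proof}

Together with Theorem~\ref{upper} for $\rho=2$, this determines the complexity.

\begin{corollary}\label{sharp}
Let $\delta=\varepsilon^2/\mu$, $Q\ge1$, $\Delta\ge e$ and $H\ge c_1(1+\sqrt{\mu e})$ for a suitable absolute constant $c_1\ge1$. Consider the problems \eqref{mm} of any dimension with constants $\mu,H$ and a starting point with gap at most $\Delta$, and the solvers with error $e$. The least number $N^*$ of calls that guarantees an accepted $(\varepsilon,\delta)$-stationary point satisfies
\[
2^{\lfloor cQ\rfloor}\le N^*\le2^{O(Q)}\Big(1+\frac{\mu\Delta}{\varepsilon^2}\Big)\Big(\frac H\varepsilon\Big)^4 .
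\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{lower1}, since any starting point with $\eta=0$ has gap at most $e$ there. For the upper bound, note that $T=O(Q)$, $E+\Lambda^2/L=O(Q+H^2/\varepsilon^2)\,\delta$ and $\omega=\Omega(\varepsilon^2/H^2)\,\delta$.
\end{proof}

For fixed $\mu,e,H,\Delta$ and $\varepsilon\to0$, the corollary reads $\log N^*=\Theta(\mu e/\varepsilon^2)$. If instead $e$ may depend on $\varepsilon$, then $N^*$ is polynomial in $1/\varepsilon$ exactly when $e=O(\varepsilon^2\log(1/\varepsilon))$.

\subsection{Approximate stationarity for the original problem}

Algorithm~\ref{alg} with $\delta=e$ returns an $(\varepsilon,2e)$-stationary point for \eqref{sip}. This notion does not mention the solver, and it is much weaker than acceptance, as any constraints within $O(e)$ of being active may be combined. The previous construction says nothing about it, since any stationary point of a single $h_t$ would do. The constraints must now be designed so that no combination of almost active ones is stationary anywhere.

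\begin{theorem}\label{lower2}
Fix $C\ge1$ and $0<a<1/3$, and let $Q$ be large enough in terms of $C$ and $a$. For every method that makes at most $\exp(Q^a)$ calls, there exist a problem \eqref{mm} and a solver with error $e$ for which the output is not $(\varepsilon,Ce)$-stationary for \eqref{sip}. The problem has polynomially many variables in $Q$ and satisfies (A1)--(A4) with $H=O(1+\sqrt{C\mu e})$, and $|\psi_y|=O(Ce)$ on $X_0$.
\end{theorem}

\begin{proof}
Let $d=\lceil2Q^a\rceil+2\ge8$, so that $\exp(Q^a)\le2^d-2$, and set
\[
\ell=\ln d,\qquad\nu=1/\ell,\qquad\beta=2\ell(\ell+4),\qquad K=9\beta^3,\qquad\tau=\frac1{300Kd^2}.
\]
Take $k$ from Lemma~\ref{fresh} with this $\tau$ and $N=d2^d$. It is polynomial in $d$.

\emph{Construction.} Identify the number $t$ of a call with its word of $d$ binary digits, and write $\pi\preceq\sigma$ if the word $\pi$ is a prefix of $\sigma$, possibly equal to it. Every $t\ge1$ has the form $\sigma10\dots0$ for a unique word $\sigma$ of length $|\sigma|<d$. At that call the solver chooses, by Lemma~\ref{fresh}, a unit vector $b_\sigma\in B$ whose inner product with every block of the first $t$ query points is at most $\tau$. Define
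\[
\xi_\sigma(x)=b_\sigma^\top x_{|\sigma|+1},\qquad\zeta_\sigma=\exp\big(\beta(\tfrac12-\xi_\sigma)\big),\qquad Z_\sigma=1+\sum_{\pi:\ \pi1\preceq\sigma}\zeta_\pi .
\]
Let $q$ be the point of the $t$-th call. The vectors $b_\sigma$ with $\sigma1\preceq t$ are all available, and the newest one satisfies $\zeta_\sigma(q)\ge1$. Let $\sigma=\sigma(t)$ be the shortest word with $\sigma1\preceq t$ and $\zeta_\sigma(q)\ge1$, let $\sigma_j$ denote its digits, and set
\[
p_t(x)=\ln\zeta_\sigma(x)-(1+\nu)\ln Z_\sigma(x)+\ell+1-K\sum_{j\le|\sigma|:\ \sigma_j=0}\|x_j-q_j\|^2 .
\]
The choice of $\sigma$ gives $Z_\sigma(q)\le d$, hence $p_t(q)\ge0$. Moreover, $p_t\le\beta/2+\ell+1\le\beta$ on $B^d$. If $\pi0\preceq\sigma$, then $b_\pi$ is chosen after the $t$-th call, and therefore
\begin{equation}\label{later}
b_\pi^\top q_{|\pi|+1}\le\tau\qquad\text{whenever }\pi0\preceq\sigma .
\end{equation}

Fix a smooth nondecreasing function $\theta$ that is constant on $(-\infty,-2]$ and equal to the identity on $[0,+\infty)$, such that $\theta'\ge1$ on $[-1,0]$, $\theta(-1)<-2C\beta$ and $|\theta'|+|\theta''|=O(C\beta)$. The solver returns $h_t=\theta\circ p_t$. Since $h_t(q)\ge0$ and all the functions are at most $\beta$ on $B^d$, its error is $e_0=\beta$.

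Consider the points whose blocks have norm less than $2$ and where $p_t\ge-2$. The last term of $p_t$ is $O(\beta)$ there, so that $\|\nabla p_t\|=O(\beta+\sqrt{K\beta})=O(\beta^2)$, while $\|\nabla^2p_t\|=O(\beta^3)$. Hence, $\|\nabla h_t\|=O(C\beta^3)$, and $\mu_0$ can be taken to be an absolute multiple of $C\beta^5$. The stated properties of the problem follow from \eqref{scale}.

\emph{Almost active constraints.} Let $(Rx,A\eta)$ be the output, and append one call at $x$, so that $\max_th_t(x)\ge0$. Suppose that the output is $(\varepsilon,Ce)$-stationary for \eqref{sip}. Lemma~\ref{back} with $U=Y$ gives $\eta\ge-C\beta$. Every $t$ that contributes to $\bar\xi$ then satisfies $h_t(x)\ge-2C\beta$, and thus $p_t(x)\ge-1$. Call $t$ active if $p_t(x)\ge-1$. From now on, all the functions are evaluated at $x$.

Let $t$ be active, with word $\sigma$ and query point $q$. Recall that $\ln\zeta_\sigma\le\beta/2$, $Z_\sigma\ge1$ and $\nu\beta/2=\ell+4$. The inequality $p_t\ge-1$ yields
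\[
\ln\zeta_\sigma\ge-\ell-2,\qquad(1+\nu)\ln Z_\sigma\le(1+\nu)\frac\beta2-2,\qquad K\sum_{j:\ \sigma_j=0}\|x_j-q_j\|^2\le\beta ,
\]
and therefore
\begin{equation}\label{active}
\xi_\sigma\le\frac34,\qquad\ln Z_\sigma\le\frac\beta2-1,\qquad\|x_j-q_j\|\le\frac1{3\beta}\ \text{ if }\sigma_j=0 .
\end{equation}
If $\pi1\preceq\sigma$, the second bound gives $\xi_\pi\ge1/\beta$. If $\pi0\preceq\sigma$, the third bound and \eqref{later} give $\xi_\pi\le\tau+1/(3\beta)<1/\beta$. Consequently, the words of two active indices cannot branch, that is, one is a prefix of the other. Let $\Sigma$ be the set of these words. It contains at most one word of each length.

\emph{A common descent direction.} For any word $\pi$, let $\alpha_\pi:=Z_\pi^\nu-1/(1+\nu)>0$. Define $w$ by
\[
w_j=\alpha_\sigma\,\frac{b_\sigma-\xi_\sigma x_j}{1-\xi_\sigma^2}\qquad\text{for }\sigma\in\Sigma\text{ and }j=|\sigma|+1,
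\]
with all the other blocks equal to zero. By \eqref{active}, $\alpha_\sigma\le\exp(\nu\beta/2)\le55d$ for $\sigma\in\Sigma$. Since $\|b_\sigma-\xi_\sigma x_j\|^2\le1-\xi_\sigma^2$ and $1-\xi_\sigma^2\ge7/16$, we get $\|w\|\le90d^{3/2}$. The block $w_j$ is orthogonal to $x_j$ if $\|x_j\|=1$, and it is nonnegative in the coordinates where $x_j$ vanishes. Hence, $w$ is tangent to $B^d$ at $x$, and $\bar v^\top w\le0$.

Fix an active $t$, with word $\sigma$ and query point $q$. For $\pi\preceq\sigma$, the derivative of $\xi_\pi$ along $w$ is $\alpha_\pi$ if $\pi\in\Sigma$, and it is zero otherwise because $\Sigma$ is a chain. Thus,
\begin{equation}\label{deriv}
\nabla p_t^\top w\le-\beta\Big(\alpha_\sigma-\frac{1+\nu}{Z_\sigma}\sum_{\pi1\preceq\sigma}\zeta_\pi\alpha_\pi\Big)-2K\sum_{j:\ \sigma_j=0}(x_j-q_j)^\top w_j .
\end{equation}
The intervals $[Z_\pi,Z_\pi+\zeta_\pi]$ with $\pi1\preceq\sigma$ partition $[1,Z_\sigma]$, so that
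\[
(1+\nu)\sum_{\pi1\preceq\sigma}\zeta_\pi\alpha_\pi\le\int_1^{Z_\sigma}\big((1+\nu)v^\nu-1\big)\,dv=Z_\sigma^{1+\nu}-Z_\sigma .
\]
The first term in \eqref{deriv} is therefore at most $-\beta\nu/(1+\nu)\le-2$. As for the second, let $\sigma_j=0$ and $w_j\ne0$, so that the prefix $\pi$ of $\sigma$ of length $j-1$ belongs to $\Sigma$. Since $\xi_\pi\ge0$, \eqref{later} and \eqref{active} give
\[
(x_j-q_j)^\top(b_\pi-\xi_\pi x_j)=\xi_\pi\big(1-(x_j-q_j)^\top x_j\big)-b_\pi^\top q_j\ge-\tau .
\]
Hence, the second term is at most $2Kd\cdot\frac{16}7\cdot55d\cdot\tau\le1$, and $\nabla p_t^\top w\le-1$.

Since $\theta'\ge1$ on $[-1,+\infty)$, every active $t$ satisfies $\nabla h_t^\top w\le-1$. Lemma~\ref{back} now yields
\[
\frac1{90d^{3/2}}\le\|\bar\xi+\bar v\|\le2\sqrt{\mu_0e_0/Q},
\]
that is, $Q=O(Cd^3\ln^{12}d)$. This is false for large $Q$, as $d=O(Q^a)$ and $a<1/3$.
\end{proof}

\section{Conclusions}

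In this paper, the cost of a fixed lower-level error in nonconvex adaptive discretization was shown to be governed by the ratio $\mu e/\varepsilon^2$. Regularizing whole trajectories leads to strongly convex subproblems and to termination at any residual, for any solver, with a bound that does not depend on the dimension. The bound is exponential in this ratio, and no deterministic method does better. Thus, nonconvexity and inexactness can each be handled with polynomially many calls, while their combination cannot. Some questions remain open.

For $(\varepsilon,O(e))$-stationarity of the original problem, the logarithm of the complexity lies between $Q^{1/3-o(1)}$ and $O(Q)$, up to the polynomial factor of Theorem~\ref{upper}. Closing this gap requires either a better construction or an algorithm that takes advantage of the larger set of almost active constraints.

The lower bounds rely on solvers that choose their answers adversarially. It would be useful to identify properties of practical solvers, weaker than accuracy, that restore polynomial complexity.

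\end{document}
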